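# Containing a spread through sequential testing: how many tests are enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

A disease spreads on a known contact network for $\ell$ days. After that, a fixed number of nodes can be tested each day, and the positive ones are isolated. Latent and recovered nodes test negative, so chains of transmission cannot be followed. For SEIR dynamics on regular trees, we determine the exact exponent of the budget needed for containment, over all adaptive policies. The outbreak grows like $e^{r\ell}$, but the critical budget is $e^{\kappa\ell+o(\ell)}$ for an explicit $\kappa>r$. The optimal policy estimates the age of each part of the outbreak by random testing and allocates further tests according to these ages. Non-adaptive testing and ring tracing of any radius are both exponentially worse. When the outbreak must first be discovered by random screening at rate $\sigma$, the critical number of targeted tests is $\sigma^{-\kappa/r+o(1)}$. As a consequence, $n^{\kappa/(\kappa+r)+o(1)}$ tests per day protect a random regular graph with $n$ nodes from an outbreak of unknown origin.

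## I. Introduction

We consider the control of an epidemic that can be observed only by testing. Chen, Nikpey, Kim, Sarkar and Saeedi-Bidokhti [1] formulated this as a sequential learning problem in which the network and the disease parameters are known but the infected set is not. They proved that exploration helps on a line with deterministic transmission and a wrong prior. Their simulations identified the *unregulated delay* $\ell$ as a key parameter, and they proposed genie-aided lower bounds as future work. Two questions remain behind their study. How many tests does the best policy need? Must it explore even when its prior is correct?

The closest work on trees is by Meister and Kleinberg [2], who study a tracer that starts late and makes one query per step. Their queries reveal whether a node has been infected, so the tracer can follow the transmission tree. Branching-process analyses [3]–[5] give thresholds for fixed tracing rules without a budget. Limited capacity and the mix of screening and tracing have been studied for particular policies [6], [7]. Screening alone requires testing a constant fraction of the population [8]. For SIS epidemics, the curing budget has been analyzed with full information [9], and incomplete information is known to be costly on binary trees [10]. To our knowledge, the optimal testing exponent on trees was not previously known.

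Our proofs use several ideas from branching random walks. One of our exponents is the free energy of a polymer on a tree [11], [12]. The other comes from lineages with no surviving side branches, the usual mechanism of lower deviations in the Schröder case [13]. We bound the cost of finding them with fractional moments, as in the theory of guessing [14]. Query complexity in branching random walks was studied in [15], with a different goal and with observable increments.

**Our Contributions.**

- We find the critical budget $e^{\kappa\ell+o(\ell)}$ on regular trees throughout the supercritical regime. The lower bound covers every policy, including the Bayes-optimal one, over an infinite horizon.
- We show that pure exploration and ring tracing both lose an exponential factor, although the seed and the prior are known exactly.
- We find the exact tradeoff between random screening and targeted testing.
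- We obtain a policy with a polynomially sublinear budget on random regular graphs.

## II. Modeling

We use the dynamics of [1] on the infinite $(b+1)$-regular tree, $b\ge2$, rooted at the seed $o$. Write $d(\cdot,\cdot)$ for distance, $|v|=d(o,v)$, and $\mathcal T_v$ for the subtree rooted at $v$. Fix $\beta,\gamma\in(0,1)$ and $\lambda\in(0,1]$.

Each node $v$ has independent geometric variables $L_v,D_v,G_v\in\{1,2,\dots\}$ with parameters $\lambda,\gamma,\beta$. It becomes latent on day $T_v$, with $T_o=0$. It is latent for $L_v$ days, infectious for $D_v$ days, and then recovered. For a child $w$ of $v$, we have $T_w=T_v+X_w$, where $X_w=L_v+G_w$ if $G_w\le D_v$, and $X_w=\infty$ otherwise.

We call this the *free process*. Its latent and infectious sets on day $t$ are $\mathcal L(t)$ and $\mathcal I(t)$, and their union $\mathcal A(t)$ is the *active* set. Let $\mathcal S$ be the event that it infects infinitely many nodes. Unless stated otherwise, states refer to the free process.

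A policy knows $o$ and $\ell$. From day $\ell$ on, it tests at most $B$ nodes per day, chosen using earlier results and its own randomness. A test is positive exactly when the node is infectious. A positive node is isolated and does not transmit from that day on. The spread is *contained* if only finitely many nodes are ever infected. On a tree, isolation can cancel an infection but cannot change its time.

Consider a node with $b$ children, of which $N$ are infected. Assume $R_0=\mathbb EN>1$, and let $q\in(0,1)$ solve $q=\mathbb Eq^N$. With sums over infected children, define

$$m(\theta)=\mathbb E\sum_w e^{-\theta X_w},\qquad m_1(\theta)=\mathbb E\Big[q^{N-1}\sum_w e^{-\theta X_w}\Big].$$

The growth rate $r>0$ solves $m(r)=1$. The *detection exponent* is

$$c=\max\Big\{\frac{u\log b}{\log m(-u)}:\ 0<u\le-\log(1-\gamma),\ m(-u)\le b\Big\}.\tag{1}$$

Let $\alpha_*$ be the unique positive solution of $b^{\alpha}m_1(r(1+\alpha))=1$ (see Appendix A). The *straggler exponent* and the *critical exponent* are

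$$\kappa_s=r\,(1+1/\alpha_*),\qquad \kappa=\max\{c,\kappa_s\}>r.\tag{2}$$

We write "whp" for probability tending to one, and $C$ for constants that do not depend on $\ell$.

## III. The Critical Budget

**Theorem 1.** *Let $B=\lceil e^{k\ell}\rceil$ and $\ell\to\infty$.*

*(i) If $k>\kappa$, some policy contains the spread whp. It tests at most $B$ distinct nodes in total and stops all transmission within a constant number of days.*

*(ii) If $k<\kappa$, then $\Pr(\text{contained}\mid\mathcal S)\to0$, uniformly over all policies.*

A genie who sees all states has critical exponent $r$ (Appendix A). Thus $\kappa-r$ is the exact cost of having to learn the infected set.

Two lemmas explain (2). A *branch* is a component left by deleting an edge, viewed as a $b$-ary tree rooted at an endpoint of that edge. For each branch and each depth, fix in advance an independent uniform ordering of the nodes at that depth. The *probe of level $a$* consists of the first $\lceil e^{ca}\rceil$ nodes at each depth up to $2\ell$, or all of them if there are fewer.

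The first lemma says that detecting an outbreak of age $t$ takes about $e^{ct}$ tests.

**Lemma 1.** *Start the free process from the root of a branch.*

*(i) There is $\nu\in(0,1]$ such that, for all $t$ and every fixed set $U$,*

$$\mathbb E\sum_{v\in\mathcal A(t)}b^{-\nu|v|}\le C(t+1)e^{-\nu ct},\qquad \Pr(U\cap\mathcal A(t)\ne\emptyset)\le C(t+1)(|U|e^{-ct})^\nu .$$

*The same holds for the process started from $o$.*

*(ii) Given $\epsilon>0$ and $R$, there is $\delta>0$ with the following property for all large $t\le2\ell$. With probability at least $1-e^{-\delta t}$, either $\mathcal A(t)=\emptyset$ or the probe of level $(1+\epsilon)t$ contains a node that is infectious on all days $t,\dots,t+R$.*

Say that a node $y\ne o$, latent on a given day, *leaves a $(t,j)$-straggler* $z$ if:

- $y$ is infectious on the next day only;
- $t$ days after the given day, $z$ is the only active node of $\mathcal T_y$, is latent, and lies at least $j$ generations below $y$.

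Let $\eta(t,j)$ be the probability of this event.

**Lemma 2.** *There is $\delta_0>0$ with the following property. For each $\epsilon\in(0,1/2)$ and all large $\ell$, there are integers $j$ and $s,t\ge\delta_0\ell$ with $s+t=\ell$ and*

$$\eta(t,j)\,e^{rs}\ge e^{r\epsilon\ell/2},\qquad e^{rs}b^j\ge e^{(1-\epsilon)\kappa_s\ell}.$$

The lemmas are proved in Appendices B and C.

*Roadmap of proof of Theorem 1(ii) (Appendix E): Below exponent $c$, old parts of the outbreak go undetected. Below exponent $\kappa_s$, the $e^{rs}$ nodes latent on day $s$ leave many stragglers, and the $e^{rs}b^j$ possible hiding places cannot all be tested. In both cases the missed infections eventually outnumber the budget.*

Both regimes occur. Table I gives approximate values for $b=3$, $\lambda=1/2$ and $\gamma=1/10$.

| $\beta$ | $R_0$ | $r$ | $c$ | $\kappa_s$ | $\kappa/r$ |
|---|---|---|---|---|---|
| 0.40 | 2.61 | 0.258 | 0.033 | 0.298 | 1.15 |
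| 0.07 | 1.29 | 0.033 | 0.083 | 0.089 | 2.7 |
| 0.06 | 1.17 | 0.019 | 0.088 | 0.077 | 4.6 |

*Table I: The critical budget is the outbreak size raised to the power $\kappa/r$.*

## IV. Exploitation and Exploration

### A. An Optimal Policy

By Lemma 1, the effort needed to find a positive in a branch measures the age of its outbreak. Older branches have *lower* positivity, and our policy gives them *more* tests.

Fix $k>\kappa$ and a small $\epsilon>0$. Put

$$\omega=\lceil\epsilon\ell\rceil,\quad R=2\lceil1/\epsilon\rceil+1,\quad V(a)=(k-r)\ell+ra+10(k+\log b+1)\,\omega .$$

The constants $K$ and $M$ are chosen in Appendix D. A probe *fires* if one of its nodes tests positive or has already been isolated. A branch *reads $a$* if its probe of level $a+\omega$ fires and its probe of level $a-\omega$ does not.

The *dating test* $(u,a)$ applies these two probes to every branch that is rooted at distance $M$ from $u$ and does not contain $u$. It succeeds if at least $K$ of these branches read $a$.

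**Algorithm 1** (started on day $\tau$ from an index node $v_*$).

- **Step 0.** Declare $(v_*,\ell)$ an *anchor*.
- **Step 1.** On each day $\tau+1,\dots,\tau+R-1$, run every dating test $(u',a')$ with integer $a'\in[2\omega,\ell+\omega]$ such that $d(u,u')\log b+ca'\le V(a)$ for some current anchor $(u,a)$. The pairs that succeed become anchors.
- **Step 2.** From day $\tau+R$ on, test daily every $v$ such that $d(u,v)\log b\le V(a)$ for some anchor $(u,a)$.

The policy stops if it would exceed its budget. In Theorem 1 we take $\tau=\ell$ and $v_*=o$.

*Roadmap of proof of Theorem 1(i) (Appendix D): Requiring $K$ readings rules out false dates. Hence there are at most about $e^{r(\ell-a)}$ anchors of date $a$, and the total cost is about $e^{k\ell}$. A lineage can escape only through a long stretch with no datable side branch. The condition $k>\kappa$ excludes all such stretches.*

### B. Necessity of Both Ingredients

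A policy is *non-adaptive* if its tests, possibly random, do not depend on the results. This is pure exploration. *Ring tracing of radius $\rho$* tests only nodes within distance $\rho$ of the seed or of a detected case, and eventually tests all of them. This exploits known cases, and $\rho=1$ is contact tracing.

**Theorem 2.** *There is $\delta>0$ such that, conditioned on $\mathcal S$, each of the following holds whp.*

*(i) Any given non-adaptive policy with $B\le e^{(\kappa+\delta)\ell}$ fails to contain the spread.*

*(ii) Ring tracing, with any radius and any daily budget, either fails or tests more than $e^{(\kappa+\delta)\ell}$ distinct nodes.*

The proof is in Appendix F.

### C. The Tradeoff with Random Screening

Now suppose that the seed and the starting day are unknown. Every node is screened independently each day with probability $\sigma$, and positives are isolated. After the first positive, $B$ further targeted tests per day are available.

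**Theorem 3.** *Let $B=\lceil\sigma^{-x}\rceil$ and $\sigma\to0$.*

*(i) If $x>\kappa/r$, Algorithm 1, started from the first positive with suitable parameters, contains the spread whp.*

*(ii) If $x<\kappa/r$, then $\Pr(\text{contained}\mid\mathcal S)\to0$ for every policy, even if the seed and the starting day are revealed at the first positive.*

The two parts are proved in Appendices D and E. In a population of size $n$, screening costs $\sigma n$ tests per day. Balancing this against $\sigma^{-\kappa/r}$ gives the following result, proved in Appendix G.

**Theorem 4.** *Fix $\epsilon>0$. On a uniformly random $(b+1)$-regular graph with $n$ nodes, there is a policy using at most $n^{\kappa/(\kappa+r)+\epsilon}$ tests per day with the following property. For any fixed seed and starting day, both unknown to the policy, whp at most $n^{r/(\kappa+r)}$ nodes are ever infected.*

## V. Conclusions and Future Work

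We determined the testing exponent for containment on regular trees, and showed that neither non-adaptive testing nor ring tracing attains it.

Our results are asymptotic and assume error-free tests. We have not proved that the exponent in Theorem 4 is optimal. Theorem 3 suggests that it is, but on a graph with cycles one part of an outbreak can reveal immunity left by another. It is also open whether the reward-based policies of [1], run with exact posteriors, attain $\kappa$.

## Appendix A. Preliminaries

Nodes latent on the same day have disjoint subtrees. By memorylessness, these evolve as independent processes, each started from one latent node.

Away from the seed, the latent nodes and the infectious nodes with $i$ susceptible children, $1\le i\le b$, form a positively regular multitype Galton–Watson process with bounded offspring. Its Perron root is $e^r$, by $m(r)=1$ and the renewal theorem. The Perron–Frobenius and Kesten–Stigum theorems [16, Ch. V] give

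$$\mathbb E\,\#\{v:T_v\le t\}\le Ce^{rt},\qquad \lim_{t\to\infty}e^{-rt}|\mathcal L(t)|\in(0,\infty)\ \text{ a.s. on survival}.\tag{3}$$

Also, $m(r)=1$ gives $\mathbb E\sum_{|v|=n}e^{-rT_v}\le C$ for all $n$.

The function $F(\alpha)=\alpha\log b+\log m_1(r(1+\alpha))$ is convex. We have $F(0)<0$, because $m_1(r)\le m_1(0)=\mathbb E[Nq^{N-1}]<1$. The smallest value of $X_w$ is $2$, so $be^{-2r}>m(r)=1$ and $F(\alpha)\ge\alpha\log(be^{-2r})-C\to\infty$. Hence $\alpha_*$ exists and is unique, and $F<0$ on $[0,\alpha_*)$.

**Lemma 3.** *There are $C_1,\sigma_0>0$ such that the following holds for $B\ge1$ and screening rate $\sigma\le\sigma_0$. If the controlled process has $n\ge C_1B$ latent nodes on some day, it is contained with conditional probability $O(1/n)$, even by a genie.*

*Proof.* Choose $t_0$ and $\sigma_0$ so that, under screening alone, the subtree of a latent node has on average at least $4$ latent nodes $t_0$ days later. This number is at most $b^{t_0}$. By Chebyshev's inequality, the $n$ subtrees yield at least $3n$ latent nodes with probability $1-O(1/n)$.

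Targeted tests affect at most $Bt_0$ of the subtrees. So at least $2n$ latent nodes remain if $C_1=t_0b^{t_0}$. Iterate and sum the failure probabilities. ∎

With (3), this shows that a genie fails on $\mathcal S$ below exponent $r$. Above $r$, a genie succeeds by testing $\mathcal A(\ell)$ daily.

## Appendix B. Proof of Lemma 1

Write $\psi(u)=\log m(-u)$ and $g=-\log(1-\gamma)$. The function $\psi$ is increasing and strictly convex, and it diverges at the right end of its domain. Since $0<\psi(0)<\log b$, the feasible set in (1) is an interval $(0,\bar u]$. Let $u_*$ be a maximizer.

**Step 1: Part (i).** Put $\nu=\psi(u_*)/\log b$, so that $u_*=\nu c$. Since $u_*\le g$,

$$\Pr(L_v+D_v>n)\le\mathbb Ee^{-u_*(n-L_v)}\le Ce^{-u_*n}.$$

Therefore

$$\mathbb E\sum_{v\in\mathcal A(t)}b^{-\nu|v|}\le Ce^{-u_*t}\sum_{j\le t}\big(b^{-\nu}m(-u_*)\big)^j=C(t+1)e^{-\nu ct}.$$

Let $W=\sum_{v\in\mathcal A(t)}b^{-|v|}$. Given the number of active nodes at each depth, symmetry shows that any fixed node is active with probability at most $W$. So $U$ meets $\mathcal A(t)$ with probability at most $\mathbb E\min(1,|U|W)\le|U|^\nu\,\mathbb EW^\nu$. Finally, $W^\nu\le\sum_{v\in\mathcal A(t)}b^{-\nu|v|}$.

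**Step 2: Choice of a depth.** For $u\in(0,\bar u]$ and $x>0$, put

$$\mu=\psi'(u),\qquad h=\psi(u)-u\mu,\qquad \zeta=hx-g(1-\mu x).$$

We claim that, for each $\epsilon'>0$, some $u$ and $x$ satisfy

$$\mu x<1,\qquad\zeta>0,\qquad x\log b-\zeta\le c+\epsilon'.\tag{4}$$

The derivative of $u/\psi(u)$ is $h/\psi^2$, so $h(u_*)\ge0$. Moreover, $u_*=\bar u$ if $h(u_*)>0$. There are three cases.

- If $h(u_*)=0$, take $u$ slightly below $u_*$ and $x=1/\mu$. Then $\zeta=h/\mu>0$, and $x\log b-\zeta$ is close to $c$.
- If $h(u_*)>0$ and $\psi(u_*)=\log b$, take $u=u_*$ and $x=1/\mu$. Then $\zeta>0$ and $x\log b-\zeta=u_*=c$.
- If $h(u_*)>0$ and $u_*=g$, take $u=g$. At $x=g/\psi(g)$ we have $\mu x<1$, $\zeta=0$ and $x\log b=c$. Increase $x$ slightly.

In the first two cases, decreasing $x$ slightly gives (4).

**Step 3: Positive probability.** Biggins' theorem [12] states that, when $h>0$,

$$j^{-1}\log\#\{v:|v|=j,\ \mu j\le T_v<\infty\}\to h\quad\text{a.s. on survival}.$$

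For any $\epsilon''>0$, the expected number of these nodes with $T_v>(\mu+\epsilon'')j$ is at most $e^{(h-u\epsilon'')j}$, so they can be discarded. Take $j=\lfloor xt\rfloor$ and $\epsilon''$ small. Since $\mu x<1$, the remaining nodes are infected before day $t$.

Independently, each of them is infectious throughout $[t,t+R]$ with probability at least $\lambda e^{-g(t+R-\mu j)}$. Since $\zeta>0$, with probability $1-q-o(1)$ there are at least $e^{(\zeta-\epsilon')t}$ such nodes at depth $j$.

**Step 4: Amplification.** Let $n=\lfloor\epsilon't\rfloor$. Explore the first $\lfloor\delta_1n\rfloor$ infected nodes in breadth-first order, continuing with independent dummy nodes if the outbreak is exhausted. For small $\delta_1,\delta_2>0$, Chernoff bounds show that, except with probability $e^{-\Omega(t)}$, the explored nodes satisfy

$$\sum(L_v+D_v)\le n,\qquad\sum(N_v-1)\ge\delta_2n.$$

On this event, an exhausted outbreak has ended by day $n$. Otherwise there are at least $\delta_2n$ unexplored nodes, infected by day $n$ at depth at most $n$, with independent subtrees. Step 3 succeeds in one of these subtrees, with the appropriate time shift, except with probability $e^{-\Omega(t)}$.

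Then, at some depth at most $t$, the fraction of nodes infectious throughout $[t,t+R]$ is at least $b^{-n}e^{-(c+2\epsilon')t}$. For small $\epsilon'$ this exceeds $e^{-c(1+\epsilon/2)t}$. The probe misses all of them with probability at most $\exp(-e^{c\epsilon t/2})$. ∎

## Appendix C. Proof of Lemma 2

Put $\theta=r(1+\alpha_*)$, $\mu=-m_1'(\theta)/m_1(\theta)$, and

$$J=-\log m_1(\theta)-\theta\mu=\alpha_*\log b-\theta\mu .$$

Convexity of $\log m_1$ gives $J\ge-\log m_1(0)>0$.

**Step 1: The probability of a straggler.** Call a transmission from $v$ to $w$ *$n$-tidy* if no node of $\mathcal T_v\setminus\mathcal T_w$ is active on or after day $T_v+n$. Let $m_{1,n}(\theta)$ be the expected sum of $e^{-\theta X_w}$ over the $n$-tidy transmissions from a node. Let $\mu_n$ be the mean of $X_w$ under the corresponding normalized measure. By monotone convergence, $m_{1,n}(\theta)\to m_1(\theta)$ and $\mu_n\to\mu$.

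Fix $\epsilon'>0$. Consider chains of $j$ consecutive $n$-tidy transmissions whose total duration is within $\epsilon'j$ of $\mu_nj$. By the weak law under the normalized measure, for large $j$ their expected number is at least

$$\tfrac12\,m_{1,n}(\theta)^j\,e^{\theta(\mu_n-\epsilon')j}.$$

Call a transmission from $v$ to $w$ *bare* if $L_v=1$, $D_v\in\{1,2\}$, and $v$ infects only $w$, on its last infectious day. It takes two or three days, and each option has a fixed positive probability.

Put one two-day bare transmission before the chain. Append $O(\epsilon'j)$ bare transmissions, so that the last node becomes latent exactly on day $\lceil(\mu_n+2\epsilon')j\rceil$. For large $j$, this node is the only active node on that day. It determines the chain, so different chains give disjoint events.

Letting $n\to\infty$ and $\epsilon'\to0$ slowly, we obtain times $t_j=(\mu+o(1))j$ with $\eta(t_j,j)\ge e^{-(J+o(1))j}$.

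**Step 2: Choice of parameters.** Take $j=\lfloor(1-\epsilon)r\ell/(r\mu+J)\rfloor$, $t=t_j$ and $s=\ell-t$. Then $rs=Jj+r\epsilon\ell+o(\ell)$. This gives the first inequality and the bounds $s,t\ge\delta_0\ell$. Moreover,

$$J+\log b=(1+\alpha_*)(\log b-r\mu),\qquad r\mu+J=\alpha_*(\log b-r\mu).$$

Hence $rs+j\log b=(1-\epsilon)\kappa_s\ell+r\epsilon\ell+o(\ell)$. ∎

## Appendix D. Proofs of Theorems 1(i) and 3(i)

We first fix a deterministic $\tau$ with $|\tau-\ell|\le\omega$, and consider runs in which nobody is isolated before day $\tau$. Write $\operatorname{age}(v)=\tau-T_v$.

Let $\mathcal I^-$ and $\mathcal I^+$ be the intersection and the union of $\mathcal I(\tau),\dots,\mathcal I(\tau+R)$. Whatever tests and screening take place, a probe used by the algorithm fires if it meets $\mathcal I^-$, and does not fire if it misses $\mathcal I^+$. The exceptional events in Facts 1 and 4 below therefore depend only on the free process and the orderings.

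**Step 1: Constants.** Write $k=r(1+1/\alpha)$ and $\theta=\alpha k=r(1+\alpha)$. Since $k>\kappa_s$, we have $\alpha<\alpha_*$ and $b^\alpha m_1(\theta)<1$. Define

$$\tilde m(\vartheta)=\mathbb E\sum_we^{-\vartheta X_w}(q+\epsilon_1)^{\#\{w'\ne w:\ X_{w'}\le X_w+L_0\}},$$

where $w$ and $w'$ range over infected children. By dominated convergence, we can fix $\epsilon_1$ small and $L_0$ large so that

$$\tilde m(0)<1,\qquad b^\alpha\tilde m(\theta)<1.\tag{5}$$

**Step 2: Dates are reliable.**

**Fact 1.** *There is $K$ such that, for every fixed $M$, the following holds with probability $1-e^{-\Omega(\ell)}$. Whenever a dating test $(u,a)$ succeeds, some node at distance $M$ from $u$ has age at least $a-2\omega$.*

*Proof.* At least $K-1$ of the branches that read $a$ avoid $o$. They are therefore disjoint subtrees $\mathcal T_w$. They meet $\mathcal I^+$, so $|u|\le2\ell+M$.

Suppose such a root $w$ has age $t<a-2\omega$. If $t+R\le c\omega/\log b$, the smaller probe contains all of $\mathcal T_w\cap\mathcal I^+$, so the branch cannot read $a$. Otherwise $t=\Omega(\ell)$. Reading $a$ then requires that $\mathcal T_w$ has an active node on day $\tau$, while its probe of level $a-\omega\ge(1+\epsilon/2)t$ misses $\mathcal I^-$. Given $T_w$, Lemma 1(ii) bounds the probability of this by $e^{-\delta\ell}$, where $\delta$ does not depend on $K$ or $M$.

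Given the infection times of their roots, disjoint subtrees are independent. A union bound over $u$, $a$ and the branches gives $C\ell\,b^{2\ell}e^{-(K-1)\delta\ell}$. Choose $K$ with $(K-1)\delta>2\log b$. ∎

By Fact 1, (3) and Markov's inequality, there are at most $Ce^{r(\tau-a+2\omega)+\omega}$ anchors of each date $a$, except with probability $e^{-\Omega(\ell)}$. Each accounts for at most $C\ell^2e^{V(a)+c\omega}$ tested nodes. So the algorithm tests at most

$$e^{k\ell+O(\omega)}\tag{6}$$

distinct nodes, where the implied constant does not depend on $\epsilon$.

Call $w\ne o$ *regular* if it has age $t\ge2\omega$ and has $K$ descendants $w'$, each $M$ generations below it, with the following property. In $\mathcal T_{w'}$, the probe of level $t+\omega$ meets $\mathcal I^-$ and the probe of level $t-\omega$ misses $\mathcal I^+$. For a regular $w$, the dating test $(w,\operatorname{age}(w))$ succeeds whenever it is run.

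**Fact 2.** *There is $M$ such that, for large $\ell$ and given $T_w$ with $\operatorname{age}(w)\ge2\omega$, the node $w\neq o$ is regular with probability at least $1-q-\epsilon_1$.*

*Proof.* On survival, the number of nodes in generation $M$ with infinitely many infected descendants tends to infinity with $M$. So there are constants $M$ and $M'$ such that, with probability at least $1-q-\epsilon_1/2$, at least $K$ such descendants of $w$ are infected by day $T_w+M'$. By both parts of Lemma 1 and a union bound over the $b^M$ descendants, all of these have the required property except with probability $o(1)$. ∎

**Step 3: No lineage escapes.** Call a node *old* if its age is at least $3\omega$. An old node $y$ is *flagged* if $y=o$, or if it has a regular sibling $w$ with $T_w\le T_y+L_0$. A pair $(y,x)$ is a *gap* if $x$ is an infected strict descendant of $y$, and all nodes strictly between them are old and unflagged.

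**Fact 3.** *Given $T_y<\infty$, the sums $\sum_x1$ and $\sum_xb^{\alpha d(x,y)}e^{-\theta(T_x-T_y)}$ over the gaps $(y,x)$ have expectation at most $C$.*

*Proof.* Consider a step from $v\ne o$ to an old unflagged child $w$. Each sibling $w'$ with $X_{w'}\le X_w+L_0$ has age at least $2\omega$ and is not regular. Given the children's infection times, these events are independent of each other and of $\mathcal T_w$. Each has probability at most $q+\epsilon_1$ by Fact 2.

So the step contributes a factor of at most $\tilde m(0)$ to the first sum, and at most $b^\alpha\tilde m(\theta)$ to the second. The last step, and a step from $o$, contribute constants. By (5), the resulting geometric series converge. ∎

For $x\ne o$, let $\pi(x)$ be its last flagged strict ancestor.

**Fact 4.** *With probability $1-e^{-\Omega(\ell)}$, every $x$ with nonnegative age and an old parent satisfies, with $y=\pi(x)$,*

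$$d(x,y)\log b+c\operatorname{age}(x)\le(k-r)\tau+r\operatorname{age}(y)+\omega.\tag{7}$$

*Proof.* The pair $(y,x)$ is a gap. Since $c\le k$, the indicator that (7) fails is at most

$$e^{\alpha[d(x,y)\log b-kT_x+rT_y-\omega]}=e^{-\alpha\omega}\,e^{-rT_y}\,b^{\alpha d(x,y)}e^{-\theta(T_x-T_y)}.$$

Sum over $x$ using Fact 3, and then over $y$ with $|y|\le\tau$. The expectation is at most $C\ell e^{-\alpha\omega}$. ∎

**Step 4: Descent from the seed.** An anchor $(u,a)$ *serves* $y$ if $d(u,y)\le5\omega$ and $a\ge\operatorname{age}(y)-5\omega$. If $w$ is the regular sibling that flags $y$, then $(w,\operatorname{age}(w))$ serves $y$ once it is an anchor.

If $(u,a)$ serves $\pi(x)$ and $d(x,x')\le4\omega$, then (7) and the definition of $V$ give

$$d(u,x')\log b+c\operatorname{age}(x)\le V(a).\tag{8}$$

Suppose all flagged nodes of depth at most $n$ are served. Let $y$ be flagged by $w$, with $n<|y|\le n+\omega$. Let $x$ be the first flagged node of depth greater than $n$ on the path from $o$ to $y$. Then $\pi(x)$ is served.

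- If $x=y$, apply (8) to $w$, noting that $\pi(w)=\pi(y)$.
- Otherwise $w$ is a descendant of $x$ within distance $\omega$ and is younger than $x$. Apply (8) to $x$, with $x'=w$.

In both cases $(w,\operatorname{age}(w))$ is an anchor after the next round. Flagged nodes have depth at most $\tau/2\le\ell$. So all of them are served within $\lceil1/\epsilon\rceil$ rounds after $o$ is served.

Now let $T_v\le\tau+R$, and let $x$ be the last old node on the path from $o$ to $v$. Then $d(x,v)\le4\omega$. By (8), or directly if $x=o$, the node $v$ is tested daily from day $\tau+R$ on. Hence no transmission occurs from that day on.

In Theorem 1, the initial anchor serves $o$. Running the algorithm with $k$ close to $\kappa$ and $\epsilon$ small, (6) proves part (i).

**Step 5: Ascent to an unknown seed.** For Theorem 3, put $\ell=\lfloor r^{-1}\log(1/\sigma)\rfloor$. Let $v_*$ be a first positive, found on day $\tau$. There is nothing to prove off $\mathcal S$. On $\mathcal S$, (3) gives $|\tau-\ell|\le\sqrt\ell$ whp. The failure probabilities above are exponentially small, so Steps 2–4 apply to all these values of $\tau$ simultaneously.

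Fix such a $\tau$, and let $1\le i\le n=\lfloor\tau/\omega\rfloor-3$. We count the nodes $v$ with $T_v\le\tau$ whose path from $o$ has no flagged node infected in $((i-1)\omega,i\omega]$. Either $T_v\le\tau-3\omega$, or the path contains a gap $(y,x)$ with $T_y\le(i-1)\omega$ and $T_x>i\omega$. By (3) and Fact 3, the expected count is at most

$$Ce^{r(\tau-3\omega)}+Ce^{r(i-1)\omega}e^{r(\tau-i\omega)}\le Ce^{r(\tau-\omega)}.$$

Multiplying by $\sigma\le e^{-r\ell}$ and summing over $i$ and $\tau$ gives $o(1)$. So whp the path to $v_*$ has a flagged node $y_i$ in each of these intervals. Let $w_i$ be the sibling that flags $y_i$, and put $y_0=o$.

The initial anchor serves $y_n$. Suppose that $(u,a)$ serves $y_{i+1}$. Then $d(u,w_i)\le8\omega$ and $\operatorname{age}(w_i)\le\operatorname{age}(y_{i-1})\le a+8\omega$. Also $ca\le ka\le(k-r)(\ell+\omega)+ra$. Together these give

$$d(u,w_i)\log b+c\operatorname{age}(w_i)\le V(a),$$

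so $y_i$ is served after the next round. Finally, $(w_1,\operatorname{age}(w_1))$ serves $o$. The ascent takes at most $\lceil1/\epsilon\rceil$ rounds, which leaves enough rounds for Step 4. By (6), Theorem 3(i) follows. ∎

## Appendix E. Proofs of Theorems 1(ii) and 3(ii)

We prove the following claim, for every small $\epsilon>0$.

*If $\sigma\le e^{-(r+\epsilon)\ell}$, $B\le e^{(\kappa-\epsilon)\ell}$, and targeted tests start on day $\ell$, then $\Pr(\text{contained}\mid\mathcal S)\to0$ uniformly over policies.*

By (3), whp there is no positive before day $\ell$. Theorem 1(ii) is the case $\sigma=0$. Theorem 3(ii) follows by taking $\ell=\lfloor\log(1/\sigma)/(r+\epsilon)\rfloor$ with $\epsilon$ small. We condition on the policy's own randomness.

**Step 1: An embedded branching process.** We select *members* in the free process. Members of level $i$ are latent on day $i\Delta$, and $o$ is the member of level $0$. Each member has *candidates*, and each candidate has a *guard*.

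- **Case 1: $\kappa=c$.** Put $\Delta=\lfloor\epsilon\ell/(2c)\rfloor$ and $Z=\lfloor e^{r\Delta}/\ell\rfloor$. The candidates of a level-$i$ member are the nodes $y\ne o$ of its subtree that are latent on day $(i+1)\Delta$. Each is its own guard.
- **Case 2: $\kappa=\kappa_s$.** Take $s,t,j$ from Lemma 2, with $\epsilon/(2\kappa)$ in place of $\epsilon$. Put $\eta=\eta(t,j)$, $\Delta=\ell$ and $Z=\lfloor\eta e^{rs}/\ell\rfloor$. The candidates of a level-$i$ member are the $(t,j)$-stragglers left by nodes $y\ne o$ of its subtree that are latent on day $i\ell+s$. The guard of such a straggler is $y$.

If a member has at least $Z$ candidates, the first $Z$ in a fixed order become members of the next level. Otherwise none do.

In both cases $Z=e^{\Omega(\ell)}$. By (3), and binomial concentration in Case 2, the seed has $Z$ successors with probability at least $\Pr(\mathcal S)-o(1)$. Each later member independently has $Z$ successors with probability at least $1-q-o(1)$.

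Fix $n$ with $Z^n/B\to\infty$. With probability at least $\Pr(\mathcal S)-o(1)$, level $n$ has at least $((1-q)/2)^nZ^n$ members.

**Step 2: Few members are exposed.** The *window* of level $i\ge1$ is $[\ell+(i-1)\Delta,\ \ell+i\Delta)$. A member is *exposed* if the first positive in its guard's subtree occurs in its window. We show that the expected number of exposed members of level $i$ is $o(Z^i)$.

*Case 1.* Let $y$ be a member. Run the policy with every test in $\mathcal T_y$ answered negative. This run is independent of the evolution of $\mathcal T_y$ after day $i\Delta$, and it agrees with the true run until the first positive in $\mathcal T_y$. By Lemma 1(i) and (3), the conditional probability of exposure is at most

$$\sum_{u=\ell-\Delta}^{\ell}\Big[C(u+1)(Be^{-cu})^\nu+C\sigma e^{ru}\Big]=o(1).$$

*Case 2.* During the window, all active nodes of the guard's subtree lie in the straggler's subtree. So a member is exposed by screening with conditional probability at most $C\sigma e^{r\ell}=o(1)$.

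For targeted tests, we count all stragglers, whether or not they are members. For $y\ne o$, let $E_y$ be the event that $y$ is latent on day $(i-1)\ell+s$ and infectious on the next day only. Let $\mathcal U_y$ be the set of targeted tests $(v,u)$ with $v\in\mathcal T_y$ and $u$ in the window. Let $\mathcal U_y'$ be the corresponding set when the transmissions of $y$ are suppressed.

If the first positive in $\mathcal T_y$ comes from a test in $\mathcal U_y$, that test also belongs to $\mathcal U_y'$. The pair $(E_y,\mathcal U_y')$ is independent of the variables attached to the strict descendants of $y$.

Given $E_y$, the node $y$ leaves a straggler with probability $\eta/(\lambda\gamma)$. The straggler's ancestor $j$ generations below $y$ is uniform among $b^j$ nodes. Hence each test in $\mathcal U_y'$ falls in a straggler's subtree with probability at most $C\eta b^{-j}$.

Given $E_y$ and $\mathcal U'_y$, the node $y$ infects nobody with probability $(1-\beta)^b$, and in that case $\mathcal U_y'=\mathcal U_y$. Therefore

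$$\sum_y\mathbb E\big[1_{E_y}|\mathcal U_y'|\big]\le(1-\beta)^{-b}\,\mathbb E\sum_y1_{E_y}|\mathcal U_y|\le CB\ell,$$

because the nodes $y$ for which $E_y$ holds have disjoint subtrees. So targeted tests expose at most $C\eta b^{-j}B\ell$ stragglers in expectation. This is $o(Z)$, since $e^{rs}b^j\ge e^{(\kappa-\epsilon/2)\ell}$.

**Step 3: Conclusion.** A member of level $i$ has at most $Z^{n-i}$ descendants among the members of level $n$. By Step 2, whp only $o(Z^n)$ members of level $n$ have an exposed member in their line.

Take a line with no exposed member, and suppose there is no positive before day $\ell$. The guards' subtrees are nested. By induction, the subtree of the $i$th guard has no positive before day $\ell+i\Delta\ge(i+1)\Delta$. Thus no transmission along the line is blocked.

With probability at least $\Pr(\mathcal S)-o(1)$, the controlled process therefore has $\Omega(Z^n)$ latent nodes on day $n\Delta$. By Lemma 3, containment fails with probability at least $\Pr(\mathcal S)-o(1)$. Failure implies $\mathcal S$, which proves the claim. ∎

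## Appendix F. Proof of Theorem 2

Call a node of $\mathcal L(\ell)$ *persistent* if it has infinitely many infected descendants in the free process. Containment requires a positive test in the subtree of every persistent node. On $\mathcal S$, whp there are $e^{r\ell-o(\ell)}$ persistent nodes.

**Step 1: Two obstacles.** We claim that, for some $\delta>0$, the following hold whp on $\mathcal S$.

(a) Some persistent node $z$ has $b^{|z|}\ge e^{(\kappa+2\delta)\ell}$.

(b) Ring tracing fails unless $e^{r\ell}b^\rho\ge e^{(\kappa+2\delta)\ell}$.

Suppose first that $\kappa=c$. Lemma 1(i) gives $\sum_{v\in\mathcal A(\ell)}b^{-|v|}\le e^{-(c-r/4)\ell}$ whp. So at most $e^{3r\ell/4}$ active nodes have $b^{|v|}\le e^{(c+r/2)\ell}$, which gives (a). Also, every node active from day $\ell$ on has $b^{|v|}\ge e^{(c-r/4)\ell}$. Ring tracing with smaller $b^\rho$ never finds a positive, which gives (b).

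Suppose now that $\kappa=\kappa_s$, and take $s,t,j$ from Lemma 2. The expected number of infected nodes of depth at most $n$ is $O(R_0^n)$. So most nodes of $\mathcal L(s)$ have depth at least $(rs-\sqrt\ell)/\log R_0$. Whp one of these leaves a persistent straggler $z$, and then

$$|z|\log b\ge(1-\epsilon)\kappa\ell+\Big(\frac{\log b}{\log R_0}-1\Big)r\delta_0\ell-o(\ell).$$

Since $R_0<b$, this gives (a) for small $\epsilon$. Ring tracing with $\rho<j$ never tests a node of $\mathcal T_z$. Moreover, $e^{r\ell}b^j\ge e^{(1-\epsilon)\kappa\ell+r\delta_0\ell}$. This gives (b).

**Step 2: Non-adaptive policies.** Choose $z$ uniformly among the nodes in (a). Given its depth, $z$ is uniform on its level. Its subtree evolves as a free process conditioned to survive.

Let $p_i(u)$ be the probability that a given node $i$ generations below a latent node is infectious $u$ days later. Then $\sum_{i,u}p_i(u)=\gamma^{-1}\sum_i(R_0/b)^i<\infty$. The probability that some test is ever positive in $\mathcal T_z$ is therefore at most

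$$B\,e^{-(\kappa+2\delta)\ell}(1-q)^{-1}\sum_{i,u}p_i(u)=o(1).$$

**Step 3: Ring tracing.** A finite set $U$ touches at least $b|U|$ edges, and these edges form a forest. So the closed neighborhood of $U$ has at least $b|U|$ nodes, and its $\rho$-neighborhood has at least $b^\rho|U|$ nodes. A successful run detects $e^{r\ell-o(\ell)}$ cases. By (b), it tests at least $e^{(\kappa+2\delta)\ell-o(\ell)}$ nodes. ∎

## Appendix G. Proof of Theorem 4

We may assume that $\epsilon<r/(\kappa+r)$. Screen at rate $\sigma=\frac13n^{\epsilon-r/(\kappa+r)}$, skipping any day on which this would use more than half of the budget. Whp no day is skipped during the first $O(\log n)$ days of the outbreak.

At the first positive, run Algorithm 1 on the tree of non-backtracking walks from that node. To test a walk, test its endpoint.

To analyze this policy, first run the process of Theorem 3 on the tree. Off $\mathcal S$, the size of the free outbreak is bounded in probability. The graph is locally a tree whp, so this case gives a bounded outbreak on the graph as well.

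On $\mathcal S$, Appendix D shows that, for any $\epsilon'>0$ and suitable parameters, whp:

- at most $\sigma^{-1-\epsilon'}$ nodes are infected;
- at most $\sigma^{-\kappa/r-\epsilon'}$ nodes receive targeted tests;
- all these nodes have depth $O(\log n)$.

Now project the tree to the graph by an independent, uniformly random covering map that sends $o$ to the seed. Two fixed distinct nodes of depth $O(\log n)$ have the same image with probability $O(n^{-1}\log^2n)$. Indeed, when their paths are exposed in the configuration model, some half-edge must be paired with a vertex already seen. Conditioning on a simple graph changes this bound by a constant factor [17].

Consider the pairs of distinct nodes in which the first is infected, and the second is infected, adjacent to an infected node, or targeted. For small $\epsilon'$, their number is at most

$$C\sigma^{-(\kappa+r)/r-2\epsilon'}\le n^{1-\Omega(1)}.$$

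Whp no such pair has a common image. Give each infected graph vertex the life history and screening outcomes of its preimage. The orderings in Algorithm 1 are uniform, so the policy is invariant in law under tree automorphisms. Hence the graph process can be coupled to equal the projection of the tree process on this event.

For small $\epsilon'$, the targeted tests use less than half of the budget, and the number of infections is at most $\sigma^{-1-\epsilon'}\le n^{r/(\kappa+r)}$. ∎
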